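\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\sone}{s_{\mathrm{one}}}
\newcommand{\sall}{s_{\mathrm{all}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Finiteness of identifiability in factor analysis models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider covariance matrices whose unique variances are identifiable in the factor analysis model with $m$ factors. For every $m$, we find the smallest size such that each of these matrices has an identifiable principal submatrix of at most that size. The answer is $3m$ for $m\le10$. It is $35$ for $m=11$, and it grows as $m^2/4-m^{3/2}/2+O(m)$. We also find the worst-case number of variables needed to recover a single unique variance of such a matrix. It equals the classical value $2m+1$ if and only if $m\le4$. At the other extreme, we show that for $m\ge2$ there are identifiable matrices of size $m+3$, and none of smaller size.
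\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a large battery of tests is explained by a few common factors, and we ask how much of the variance of test $i$ is due to these factors. With one factor, almost all of the battery can be ignored. The answer is $\sigma_{ij}\sigma_{ik}/\sigma_{jk}$ for any two other tests $j,k$ with non-zero covariance. With $m$ factors the answer is
\begin{equation}\label{eq:classical}
\Sigma_{i,B}\,\Sigma_{A,B}^{-1}\,\Sigma_{A,i},
\end{equation}
where $A$ and $B$ are disjoint sets of $m$ other tests whose block of covariances $\Sigma_{A,B}$ is invertible. Such sets need not exist, even if the whole battery determines the answer. How many tests may be needed then?

Fix $m\ge1$. A \emph{solution} for a positive definite matrix $\Sigma$ is a positive semi-definite matrix $\Psi$ of rank at most $m$ such that $\Sigma-\Psi$ is diagonal and positive definite. The diagonal entries of $\Sigma-\Psi$ are the unique variances. The parameter space $F_{p,m}$ of the factor analysis model consists of the $p\times p$ matrices that have a solution, and $\Sigma$ is \emph{identifiable} if it has exactly one. We call a non-empty index set $A$ \emph{identifying} if the principal submatrix $\Sigma_{A,A}$ is identifiable, still with $m$ factors. We say that $A$ \emph{determines} $i$ if $i\in A$ and all solutions for $\Sigma_{A,A}$ have the same $(i,i)$ entry.

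\citet{DX} proved that, for $m\le2$, the principal submatrices of size $2m+2$ decide membership in $F_{p,m}$. Their proof relies on a second kind of finiteness, which concerns uniqueness of solutions. Solutions for overlapping submatrices are glued together after showing that they agree on the overlap, and agreement is derived from \eqref{eq:classical}, that is, from $2m+1$ variables at a time (Lemmas 2, 3 and 6 in the arXiv version). They name the possible vanishing of off-diagonal minors as the obstacle to treating more factors. In this paper we find exactly how far this second kind of finiteness extends.

Let $\mathcal K_m$ be the set of triples $(r,k,g)$ of non-negative integers with
\[
r+k+g=m,\qquad k\ge3,\qquad g\le k(k-3)/2.
\]
Put $w(1)=w(2)=0$ and, for $m\ge3$,
\[
w(m)=\max\{\,r(g+3)+2k+g \;:\; (r,k,g)\in\mathcal K_m\}.
\]

\begin{theorem}\label{thm:main}
Let $m\ge1$, and let $\Sigma\in F_{p,m}$ be identifiable.
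\begin{itemize}
\item[(i)] Each index is determined by a set of size at most $\sone(m)=\max\{2m+1,w(m)\}$.
\item[(ii)] There is an identifying set of size at most $\sall(m)=\max\{3m,w(m)\}$.
\end{itemize}
For every $m$, neither bound can be lowered. We have $\sone(m)=2m+1$ if and only if $m\le4$, and $\sall(m)=3m$ if and only if $m\le10$. Both bounds equal $m^2/4-m^{3/2}/2+O(m)$.
\end{theorem}

Some values are as follows.
\[
\begin{array}{c|cccccccccccccc}
m&1&2&3&4&5&6&7&8&9&10&11&12&15&20\\\hline
\sone(m)&3&5&7&9&12&15&18&21&25&30&35&40&56&95\\
\sall(m)&3&6&9&12&15&18&21&24&27&30&35&40&56&95
\end{array}
\]
Supersets of identifying sets are identifying, so part (ii) can be put in the form of the theorem of Drton and Xiao. For $p\ge\sall(m)$, a matrix in $F_{p,m}$ has more than one solution if and only if all its principal submatrices of size $\sall(m)$ do. Our second result gives the opposite extreme.

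\begin{theorem}\label{thm:small}
For $m\ge2$, the set $F_{p,m}$ contains an identifiable matrix if and only if $p\ge m+3$.
\end{theorem}

The standard sufficient condition for identifiability is due to \citet[Theorem 5.1]{AR} and amounts to requiring that \eqref{eq:classical} be available for every $i$. Anderson and Rubin also showed that it is necessary for $m\le2$, and that each factor needs three non-zero loadings. The latter fact is the source of the lower bound $3m$. For generic parameters, identifiability is governed by the inequality $(p-m)^2\ge p+m$ of \citet{Led}; see \citet{Sha} and \citet{BtB}, and see \citet{Weg} for more on local identifiability. The size $m+3$ violates this inequality for all $m\ge4$. Criteria for loading matrices with zero patterns were developed by \citet{Sato}, \citet{HF} and \citet{SKPD}. Finiteness of the equations of the model was studied by \citet{Dra} and \citet{BD}. We know of no earlier bound on the size of identifying sets that holds for all identifiable matrices when $m\ge3$, and of no earlier example that needs more than $3m$ variables.

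In Section~\ref{sec:approach} we describe the effect of changing the diagonal of a matrix and prove Theorem~\ref{thm:small}. The upper bounds in Theorem~\ref{thm:main} are proved in Section~\ref{sec:upper}, and the matrices that attain them are constructed in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} contains concluding remarks and an explicit example.

\section{Approach to the problem and small identifiable matrices}\label{sec:approach}

We write $\Theta_A$ for the rows of a matrix $\Theta$ indexed by $A$, and $\Theta_{\setminus i,\setminus i}$ for the matrix without row and column $i$. The function $\rho_\Theta(A)=\rk\Theta_A$ is submodular. The number of negative eigenvalues of a symmetric matrix is $\nu(\Theta)$. The \emph{support} of a diagonal matrix $D$ is the set of indices $i$ at which its diagonal entry $d_i$ is non-zero. The $n\times n$ matrix of ones is $J_n$.

A positive semi-definite matrix $\Psi$ is \emph{rigid} if $\rk(\Psi+D)>\rk\Psi$ for all sufficiently small diagonal matrices $D\ne0$.

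\begin{lemma}\label{lem:basic}
Let $\Psi$ be a solution for $\Sigma$, and let $A$ be an index set.
\begin{itemize}
\item[(i)] If $\Sigma_{A,A}$ has a solution of rank less than $m$, then $A$ determines no index.
\item[(ii)] If $A$ is identifying, then $\Psi_{A,A}$ is rigid and has rank $m$.
\item[(iii)] If $A$ is identifying, or determines $i$, then the same holds for every superset of $A$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), any one diagonal entry of the solution can be increased slightly. This also gives the rank in (ii). For small diagonal $D$, the matrix $\Psi_{A,A}+D$ has at least $m$ positive eigenvalues. If its rank is at most $m$, it is thus a solution, and $D=0$.

Solutions restrict to solutions, which proves (iii) for sets that determine $i$. If $A$ is identifying, then a solution $\Phi$ on a superset has $\Phi_{A,A}=\Psi_{A,A}$ and $\rk\Phi=\rk\Phi_{A,A}$. Hence $\phi_{jj}=\Sigma_{j,A}\Psi_{A,A}^+\Sigma_{A,j}$ for $j\notin A$, where $+$ denotes the Moore--Penrose inverse.
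\end{proof}

\begin{lemma}\label{lem:corank}
Let $\Psi$ be a rigid $p\times p$ matrix of rank $n$. If $n=1$, then $p\ge3$. If $n\ge2$, then $p\ge n+3$.
\end{lemma}

\begin{proof}
Write $\Psi=\Gamma\Gamma^t$ with $\Gamma\in\RRR^{p\times n}$. Suppose that $\Gamma a$ has at most two non-zero entries for some unit vector $a$. After an orthogonal transformation, this is the first column of $\Gamma$. Multiply one of its non-zero entries by $\tau$ and divide the other, if there is one, by $\tau$. This changes only the diagonal of $\Psi$, which contradicts rigidity as $\tau\to1$. So $p\ge n+2$, and any $p-2$ rows of $\Gamma$ have rank $n$.

It remains to exclude $p=n+2$ when $n\ge2$. Let $H$ be the leading $n\times n$ block of $\Psi$, and let $h_1,h_2\in\RRR^n$ be the two columns to its right. The vector $H^{-1}h_l$ expresses row $n+l$ of $\Gamma$ in terms of the first $n$ rows. It has no zero entry, because any $n$ rows are independent. Therefore the function $x\mapsto h_1^t(H+\diag(x))^{-1}h_2$ has a non-zero gradient at $0$ and is constant on a curve through $0$. Along this curve, replace $H$ by $H+\diag(x)$ and the last two diagonal entries by $h_l^t(H+\diag(x))^{-1}h_l$. The rank stays equal to $n$, a contradiction.
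\end{proof}

The example for Theorem~\ref{thm:small} is rigid for a second-order reason. The argument is modelled on prestress stability of frameworks \citep{CW}.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Necessity follows from Lemmas~\ref{lem:basic} and~\ref{lem:corank}. For sufficiency we may take $p=m+3$, since independent variables can be appended by Lemma~\ref{lem:basic}(iii). Let $X$ be the $p\times3$ matrix with rows $(1,i,i^2)$. Define $M$ by $M_{ii}=4$ and $M_{ij}=-1/(i-j)^2$ for $i\ne j$. Since $\pi^2/3<4$, the matrix $M$ is strictly diagonally dominant and so positive definite. Put
\[
\Psi=M^{-1}-M^{-1}X(X^tM^{-1}X)^{-1}X^tM^{-1}.
\]
Then $M^{1/2}\Psi M^{1/2}$ is an orthogonal projection of rank $p-3=m$. Thus $\Psi$ is positive semi-definite of rank $m$, with $\Psi X=0$ and $\Psi M\Psi=\Psi$.

We show that $\Psi$ is rigid. Let $D=\diag(d)$ be small with $\rk(\Psi+D)\le m$. The form $\Psi+D$ is positive definite on the orthogonal complement of the columns of $X$, uniformly for small $d$. Its kernel therefore projects isomorphically onto the span of these columns. So there is a matrix $Y=X+W$ with $(\Psi+D)Y=0$ and $X^tW=0$, and the equation $(\Psi+D)W=-DX$ gives $W=O(\|d\|)$. From $\Psi W=-DY$ we get $X^tDY=0$, and then
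\begin{align}
X^tDX&=-X^tDW=W^t\Psi W+W^tDW\notag\\
&=Y^tDMDY+W^tDW=X^tDMDX+O(\|d\|^3).\label{eq:second}
\end{align}
The $(1,1)$ entry of \eqref{eq:second} shows that $\sum_id_i=O(\|d\|^2)$. Now multiply \eqref{eq:second} by
\[
Q=\begin{pmatrix}0&0&1\\0&-2&0\\1&0&0\end{pmatrix}
\]
and take traces. As $(XQX^t)_{ij}=(i-j)^2$, the result is
\[
0=-\sum_{i\ne j}d_id_j+O(\|d\|^3)=\|d\|^2-\Big(\sum_id_i\Big)^2+O(\|d\|^3)=\|d\|^2+O(\|d\|^3).
\]
Hence $d=0$ when $d$ is small enough.

Finally, let $\Sigma=\Psi+\varepsilon I$, and let $\Psi+D$ be a solution. Then all $d_i<\varepsilon$. Moreover $\sum_id_i\ge0$, because the vector of ones lies in the kernel of $\Psi$. So $|d_i|\le p\varepsilon$ for all $i$, and rigidity gives $D=0$ for small $\varepsilon>0$.
\end{proof}

For Theorem~\ref{thm:main} we must compare a solution with matrices that have the same off-diagonal entries but may be indefinite. The tool is a standard computation with Schur complements of a bordered matrix \citep{Hay,CC}, which we include in the form needed here.

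\begin{lemma}\label{lem:inertia}
Let $\Theta=VP^{-1}V^t$, where $P$ is a symmetric invertible $n\times n$ matrix and $V$ has rank $n$ and rows $v_i^t$, $i\in E$. Let $D$ be diagonal with support $S$, and put $c=n-\rho_\Theta(E\setminus S)$. Let the $c$ columns of $Z$ be a basis of the kernel of $V_{E\setminus S}$, and define
\[
N=Z^t\Big(P+\sum_{i\in S}d_i^{-1}v_iv_i^t\Big)Z.
\]
Then
\begin{align}
\rk(\Theta+D)&=n+|S|-2c+\rk N,\label{eq:rank}\\
\nu(\Theta+D)&=\nu(\Theta)+\nu(D)+\nu(-N)-c.\label{eq:neg}
\end{align}
\end{lemma}

\begin{proof}
Note that $\rho_\Theta=\rho_V$. Taking the Schur complement first of $-P$ and then of $D_{S,S}$ shows that $\left(\begin{smallmatrix}D&V\\V^t&-P\end{smallmatrix}\right)$ is congruent to each of
\[
(\Theta+D)\oplus(-P)\qquad\text{and}\qquad
D_{S,S}\oplus\begin{pmatrix}0&V_{E\setminus S}\\V_{E\setminus S}^t&-P-\sum_{i\in S}d_i^{-1}v_iv_i^t\end{pmatrix}.
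\]
Change bases so that $V_{E\setminus S}$ becomes $I_{n-c}$ padded with zeros. Using this identity block for elimination, we see that the last summand is congruent to $\left(\begin{smallmatrix}0&I_{n-c}\\I_{n-c}&0\end{smallmatrix}\right)\oplus(-N)\oplus0$. Compare ranks and numbers of negative eigenvalues, using $\nu(-P)=n-\nu(\Theta)$.
\end{proof}

Every symmetric matrix of rank $n$ has a factorization as in the lemma. When $c=0$, the matrix $N$ is empty and contributes nothing.

\section{Selecting variables}\label{sec:upper}

Let $\Psi$ be positive semi-definite of rank $m$ with index set $E$, and write $\rho=\rho_\Psi$. Among the sets that maximize $|A|-2\rho(A)$, let $C$ have the least cardinality. Put $R=E\setminus C$ and $r=\rho(C)$, and define
\[
f(T)=|T|-2\big(r-\rho(C\setminus T)\big),\qquad T\subseteq C.
\]
This is the function that appears in the base packing theorem of \citet{Edm}. Comparing $C$ with $C\setminus T$ and with $C\cup X$ gives
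\begin{align}
f(T)&\ge1&&\text{for }\emptyset\ne T\subseteq C,\label{eq:core}\\
|X|&\le2\big(\rho(C\cup X)-r\big)&&\text{for }X\subseteq R.\label{eq:rest}
\end{align}
Being submodular and non-negative, $f$ is subadditive. By \eqref{eq:core} with $T=\{i\}$, each row in $C$ is a linear combination of the other rows in $C$.

Let $\mathcal T$ be the set of symmetric matrices that differ from $\Psi$ at most in the diagonal entries indexed by $R$. All of them have the same rows in $C$. We may therefore write the least rank in $\mathcal T$ as
\[
r+k=m-g,\qquad k,g\ge0.
\]
We first bound the size of $R$. The same argument explains the definition of $\mathcal K_m$.

\begin{lemma}\label{lem:R}
If $\Psi$ is rigid, then $|R|\le2k+g$, and either $k=g=0$ or $(r,k,g)\in\mathcal K_m$.
\end{lemma}

\begin{proof}
Choose $\Theta\in\mathcal T$ of rank $r+k$ and apply Lemma~\ref{lem:inertia} to $\Psi=\Theta+D$. The support $S$ lies in $R$, and $\Theta$ and $\Psi$ have the same rows outside $S$. Thus $c=r+k-\rho(E\setminus S)\le k$. With $b=\rk N$, equation \eqref{eq:rank} reads
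\[
g=|S|-2c+b.
\]
By \eqref{eq:rest}, $|R\setminus S|\le2(k-c)$. Together these give $|R|\le2k+g$.

The symmetric $c\times c$ matrices whose column space lies in that of $N$ form a space $\mathcal W$ of dimension $\binom{b+1}2$. Suppose that $|S|+\binom{b+1}2>\binom{c+1}2$. Then there is a non-zero $y\in\RRR^S$ with $\sum_iy_iZ^tv_iv_i^tZ\in\mathcal W$. Replacing each $d_i^{-1}$ by $d_i^{-1}+\varepsilon y_i$ keeps $N$ in $\mathcal W$. For small $\varepsilon\neq0$, this changes the diagonal of $\Psi$ and, by \eqref{eq:rank}, does not increase its rank. That contradicts rigidity. Hence
\[
g\le\binom{c+1}2-\binom{b+1}2-2c+b\le\frac{c(c-3)}2.
\]
If $g\ge1$, it follows that $k\ge c\ge4$ and $g\le k(k-3)/2$.

It remains to exclude $g=0$ with $k\in\{1,2\}$. In that case the Schur complement $\Psi'=\Psi_{R,R}-\Psi_{R,C}\Psi_{C,C}^+\Psi_{C,R}$ is positive semi-definite of rank $k$. It is rigid, because $\rk(\Psi+D)=r+\rk(\Psi'+D_{R,R})$ whenever the support of $D$ lies in $R$. Its size is at most $2k$, contrary to Lemma~\ref{lem:corank}.
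\end{proof}

We turn to $C$. For $i\in C$, an \emph{$i$-cut} is a set $T\subseteq C$ containing $i$ such that row $i$ of $\Psi$ is not in the span of the rows in $C\setminus T$. The next lemma shows that a variable in $C$ can be indispensable only if it has a cut on which $f$ is small.

\begin{lemma}\label{lem:cut}
Suppose $\Psi$ is the only solution for $\Sigma$. Let $i\in C$, and let $\Phi\ne\Psi_{\setminus i,\setminus i}$ be a solution for $\Sigma_{\setminus i,\setminus i}$. Then there is an $i$-cut $T$ with
\[
f(T)\le g+1-(m-\rk\Phi).
\]
\end{lemma}

\begin{proof}
Write $\Phi=(\Psi+D'+D'')_{\setminus i,\setminus i}$, where $D'$ and $D''$ are diagonal, $D'$ has support $S\subseteq C\setminus\{i\}$, and the support of $D''$ lies in $R$. Put $T=S\cup\{i\}$ and $\bar\Phi=\Psi+D'+D''$.

The rows of $\bar\Phi$ and $\Psi$ indexed by $(C\setminus T)\cup\{i\}$ coincide. If $T$ were not an $i$-cut, row $i$ of $\bar\Phi$ would be a combination of other rows, and $\bar\Phi$ would be congruent to $\Phi\oplus0$. As $\bar\phi_{ii}=\psi_{ii}<\sigma_{ii}$, it would be a second solution for $\Sigma$. So $T$ is an $i$-cut.

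Let $\Theta=\Psi+D''\in\mathcal T$. Row $i$ of $\Theta$ is a combination of the other rows in $C$, and the same is true of column $i$. Deleting them changes neither the rank of $\Theta$ nor the rank of any set of remaining rows. We obtain $\Phi$ from $\Theta_{\setminus i,\setminus i}$ by changing the diagonal on $S$. By submodularity, the number $c$ in Lemma~\ref{lem:inertia} satisfies
\[
c=\rho_\Theta(E)-\rho_\Theta(E\setminus T)\le\rho_\Theta(C)-\rho_\Theta(C\setminus T)=r-\rho(C\setminus T).
\]
Now \eqref{eq:rank} gives $\rk\Phi\ge\rk\Theta+|S|-2c\ge m-g+f(T)-1$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $h\ge0$. If each $i\in C$ has an $i$-cut $T_i$ with $f(T_i)\le h$, then $|C|\le r(h+2)$. If $h\ge1$, the conclusion remains true when the hypothesis fails for a single index $i_0$ with $\psi_{i_0i_0}>0$.
\end{lemma}

\begin{proof}
Start with $U=\emptyset$. As long as there is a non-exceptional $i\in C\setminus U$, replace $U$ by $U\cup T_i$. Each step lowers $\rho(C\setminus U)$, because row $i$ leaves the span. If we end with $U=C$, then $C$ is a union of at most $r$ sets on which $f\le h$. Otherwise we end with $C\setminus U=\{i_0\}$, which has rank one, after at most $r-1$ steps. Since $f(\{i_0\})\le1\le h$, the same statement holds. By subadditivity, $|C|-2r=f(C)\le rh$.
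\end{proof}

These lemmas give the first half of Theorem~\ref{thm:main}.

\begin{theorem}[Upper bounds]\label{thm:upper}
Statements (i) and (ii) of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
Let $\Psi$ be the solution for $\Sigma$. For (ii), let $E$ be a minimal identifying set, and apply the above notation to $\Psi_{E,E}$. By Lemma~\ref{lem:basic}, this matrix is rigid and has rank $m$. By minimality and Lemma~\ref{lem:cut}, each $i\in C$ has an $i$-cut with $f\le g+1$. Lemmas~\ref{lem:R} and~\ref{lem:cover} yield
\begin{equation}\label{eq:size}
|E|=|C|+|R|\le r(g+3)+2k+g.
\end{equation}
The right-hand side is $3m$ if $k=g=0$, and is at most $w(m)$ otherwise.

For (i), fix an index $i_0$. If $\psi_{i_0i_0}>0$, let $E$ be minimal among the identifying sets that contain $i_0$. If $\psi_{i_0i_0}=0$, let $E$ be any minimal identifying set. Inequality \eqref{eq:size} holds in both situations; in the first we use the exception allowed in Lemma~\ref{lem:cover}. There are three cases.

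\begin{itemize}
\item[(a)] $k=g=0$. Then $C=E$ and $r=m$. Put $E'=E\setminus\{i_0\}$. Applying \eqref{eq:core} to $T\cup\{i_0\}$ if $i_0\in E$, and to $T$ otherwise, we find that
\[
|T|\ge2\big(m-\rho(E'\setminus T)\big)\qquad\text{for all }T\subseteq E'.
\]
In particular $\rho(E')=m$. The theorem of \citet{Edm} states that a family of vectors of rank $m$ satisfies these inequalities if and only if it contains two disjoint bases of its span. Let $A,B\subseteq E'$ index such bases. If $\Psi=\Gamma\Gamma^t$ with $m$ columns, then $\Sigma_{A,B}=\Gamma_A\Gamma_B^t$ is invertible. In any solution on $A\cup B\cup\{i_0\}$, the minor with rows $A\cup\{i_0\}$ and columns $B\cup\{i_0\}$ vanishes. So the $(i_0,i_0)$ entry is given by \eqref{eq:classical}, and $2m+1$ variables determine $i_0$.

\item[(b)] $(r,k,g)\in\mathcal K_m$ and $\psi_{i_0i_0}>0$. Then $E$ determines $i_0$, and $|E|\le w(m)$.

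\item[(c)] $(r,k,g)\in\mathcal K_m$ and $\psi_{i_0i_0}=0$. All off-diagonal entries in row $i_0$ of $\Sigma$ vanish. Setting a positive $(i_0,i_0)$ entry of a solution to zero thus gives a solution of smaller rank. Hence $A\cup\{i_0\}$ determines $i_0$ whenever $\Sigma_{A,A}$ has no solution of rank less than $m$. We need such a set with $|A|\le\sone(m)-1$.

If $r=0$, take $A=E$, whose size is at most $2k+g\le2m$. If some set $E\setminus\{i\}$ with $i\in C$ admits no solution of rank less than $m$, take that set. Otherwise $r\ge1$, and each such set admits a solution of rank less than $m$. This solution is not the restriction of $\Psi$, which has rank $m$. Lemma~\ref{lem:cut} then gives $i$-cuts with $f\le g$ for all $i\in C$. So $|C|\le r(g+2)$ and $|E|\le w(m)-r$, and we take $A=E$.\qedhere
\end{itemize}
\end{proof}

If we ask only for local uniqueness, the same argument gives a linear bound for all $m$.

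\begin{theorem}[Local identifiability]\label{thm:local}
Every rigid matrix of rank $m$ has a rigid principal submatrix of rank $m$ and size at most $3m$.
\end{theorem}

\begin{proof}
Let $\Psi$ be a minimal such submatrix, and let $i\in C$. The matrix $\Psi_{\setminus i,\setminus i}$ has rank $m$, so it is not rigid. Arbitrarily small non-zero changes of its diagonal therefore give matrices $\Phi$ of rank at most $m$. Repeat the proof of Lemma~\ref{lem:cut} with such a $\Phi$. As $\bar\Phi$ is close to $\Psi$, rigidity shows that $T$ is an $i$-cut. As $\Theta$ is close to $\Psi$, its rank is at least $m$, and we obtain $f(T)\le1$. Lemma~\ref{lem:cover} gives $|C|\le3r$, and \eqref{eq:rest} gives $|R|\le2(m-r)$.
\end{proof}

\section{Matrices that need all their variables}\label{sec:lower}

To attain \eqref{eq:size}, we start from a matrix of rank $m-g$ with one negative eigenvalue. There will be $r+1$ groups of variables, and the negative eigenvalue can be removed by changing the diagonal on any one group. For the last group this raises the rank by $g$, and for each of the others by $g+1$. So only one repair is a solution. Deleting a variable from one of the first $r$ groups lowers the cost of that group to $g$, and deleting one from the last group makes its repair flexible. For $k=3$ and $g=0$, the last group has six variables and three factors, the case in which \citet{WW} observed two solutions. In our construction one of the two is indefinite.

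\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge3$ and $p=w(m)$. There are an identifiable matrix $\Sigma\in F_{p,m}$ and an index $j$ that is determined by no proper subset of the $p$ indices.
\end{theorem}

\begin{proof}
Let $(r,k,g)\in\mathcal K_m$ attain $w(m)$. Then $g\ge(k-1)(k-4)/2$. This is trivial for $k\le4$. If it failed for some $k\ge5$, then $(r+1,k-1,g)$ would lie in $\mathcal K_m$ and give a value larger by $g+1$. For $q=2k+g$, the two bounds on $g$ say that
\[
\binom k2+2\le q\le\binom{k+1}2.
\]

\emph{Construction.} Choose vectors $u_a\in\RRR^k$, indexed by $R=\{1,\dots,q\}$, with these properties.
\begin{itemize}
\item[(U1)] Any $k$ of the vectors are linearly independent.
\item[(U2)] The $q$ matrices $u_au_a^t$ are linearly independent.
\item[(U3)] For all $j\ne l$, the matrices $u_au_a^t$ with $a\notin\{j,l\}$ and the matrices $u_lz^t+zu_l^t$ with $z\in\RRR^k$ together span all symmetric $k\times k$ matrices.
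\end{itemize}
Each of these finitely many rank conditions fails on an algebraic set, so it suffices to satisfy them one at a time. This is clear for (U1). For (U2), the matrices $uu^t$ span a space of dimension $\binom{k+1}2\ge q$. For (U3) with a given pair, take $u_l=e_k$, and choose $\binom k2\le q-2$ of the other vectors orthogonal to $e_k$ with independent outer products.

Put $x_1=\dots=x_{k-1}=-1$ and $x_k=1$, and let the remaining $x_a$ be small and positive. By (U1), the matrix $\sum_ax_au_au_a^t$ has one positive and $k-1$ negative eigenvalues. An invertible linear map applied to all $u_a$ preserves (U1)--(U3), so we may assume that
\begin{equation}\label{eq:balance}
P_0+\sum_{a\in R}x_au_au_a^t=0,\qquad P_0=(-1)\oplus I_{k-1}.
\end{equation}
Define
\[
P=(I_{r+1}-2J_{r+1})\oplus I_{k-1}.
\]
This matrix is invertible and has exactly one negative eigenvalue. Its first $r$ diagonal entries are $-1$, and its lower right $k\times k$ block is $P_0$.

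The index set is the disjoint union of $R$ and of groups $C_1,\dots,C_r$ of size $g+3$. It has $w(m)$ elements. Let $V$ have the row $e_b^t\in\RRR^{r+k}$ at each index in $C_b$, and the row $(0,u_a^t)$ at $a\in R$. Put $\Theta=VP^{-1}V^t$. Then $\rk\Theta=r+k$ and $\nu(\Theta)=1$. Deleting any one row leaves $V$ with full column rank, so the same holds for every $\Theta_{\setminus i,\setminus i}$.

\emph{Uniqueness.} Suppose $\Theta+D$ is positive semi-definite of rank at most $m$, where $D$ is diagonal with support $S$. By (U1), the number $c$ in Lemma~\ref{lem:inertia} is $c_0+c_1+\dots+c_r$. Here $c_0=\max\{0,k-|R\setminus S|\}$, while for $b\ge1$ we have $c_b=1$ if $C_b\subseteq S$ and $c_b=0$ otherwise. Equation \eqref{eq:rank} gives
\begin{equation}\label{eq:budget}
\sum_{b=1}^r\big(|S\cap C_b|-2c_b\big)+\big(|S\cap R|-2c_0\big)+\rk N\le g.
\end{equation}
The term for $C_b$ equals $g+1$ if $c_b=1$. The term for $R$ equals $g+k-c_0\ge g$ if $c_0\ge1$. In particular all terms are non-negative, and so $c_1=\dots=c_r=0$. By \eqref{eq:neg} we must have $c\ge1$, that is, $c_0\ge1$. Now \eqref{eq:budget} forces $c_0=k$, $S=R$ and $N=0$. Taking the last $k$ coordinate vectors as the columns of $Z$, we have
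\[
N=P_0+\sum_{a\in R}d_a^{-1}u_au_a^t.
\]
By \eqref{eq:balance} and (U2), $d_a=1/x_a$ for all $a\in R$. Conversely, for this $D$, Lemma~\ref{lem:inertia} shows that $\Psi=\Theta+D$ has rank $r+k+q-2k=m$ and has $1+(k-1)-k=0$ negative eigenvalues.

\emph{Deleting a variable.} Fix $j\in R$. For each $i\ne j$, we construct a positive semi-definite matrix $\Theta_{\setminus i,\setminus i}+D^{(i)}$ of rank $m$, with $D^{(i)}$ diagonal, whose $(j,j)$ entry is not $\psi_{jj}$.

If $i\in C_b$, let $D^{(i)}$ have the entry $g+2$ at each of the $g+2$ remaining indices of $C_b$, and zeros elsewhere. Then $c=1$, $Z=e_b$ and $N=-1+1=0$. By Lemma~\ref{lem:inertia}, the rank is $r+k+(g+2)-2=m$ and there is no negative eigenvalue. The $(j,j)$ entry is $\theta_{jj}\ne\psi_{jj}$.

If $i=l\in R$, consider the equation
\[
P_0+\sum_{a\in R\setminus\{l\}}y_au_au_a^t+x_lzz^t=0
\]
in the unknowns $y_a\in\RRR$ and $z\in\RRR^k$. It holds at $y_a=x_a$, $z=u_l$. By (U3), the derivative at this point with respect to $z$ and the $y_a$ with $a\ne j$ is surjective. The implicit function theorem gives a nearby point with $y_j\ne x_j$ at which the equation holds, $z\neq0$, and each $y_a$ has the sign of $x_a$. Let $D^{(l)}$ have the entries $1/y_a$ on $R\setminus\{l\}$ and zeros elsewhere. Then $c=k$ and $N=-x_lzz^t$, so the rank is $r+k+(q-1)-2k+1=m$. The right-hand side of \eqref{eq:neg} takes the same value as at the starting point. There it counts the negative eigenvalues of $\Psi_{\setminus l,\setminus l}$, so it is zero. The $(j,j)$ entry is $\theta_{jj}+1/y_j\ne\psi_{jj}$.

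\emph{The covariance matrix.} Let $\Sigma=\Theta+LI$, where $L>0$ exceeds all entries of $D$ and of the finitely many $D^{(i)}$. Then $\Sigma-\Psi$ is diagonal and positive definite, so $\Sigma\in F_{p,m}$, and $\Psi$ is its only solution. For each $i\ne j$, the matrix $\Sigma_{\setminus i,\setminus i}$ has two solutions that differ in the $(j,j)$ entry. By Lemma~\ref{lem:basic}(iii), no proper subset determines $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorem~\ref{thm:upper}. The matrix in Theorem~\ref{thm:lower} has no proper identifying set, since such a set would remain identifying after adding $j$, and the same is then true of all its supersets. If the set omits an index other than $j$, this contradicts the theorem. The only other possibility is the set of all indices except $j$. That set is not identifying either, by the deletion argument above applied with a different element of $R$ in the role of $j$; we increase $L$ if necessary. Hence neither bound can be less than $w(m)$.

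For the values $2m+1$ and $3m$, let $\Sigma$ be block diagonal with $m$ blocks $I_3+J_3$. Each block of a solution has rank at least one, hence exactly one, and so equals $J_3$. Thus $\Sigma$ is identifiable. A set that meets some block in at most one index admits a solution of rank less than $m$, and so determines nothing. If a set meets a block in exactly two indices, the two loadings can be replaced by $\tau$ and $1/\tau$, and neither index is determined. So $2m+1$ variables are needed to determine one index, and $3m$ to determine all.

It remains to evaluate $w(m)$. For $(r,k,g)\in\mathcal K_m$,
\[
r(g+3)+2k+g=3m-k+g(m-k-g-2).
\]
If $g=0$, this is at most $3m-3$, with equality for $k=3$. If $g\ge1$, then $k\ge4$ and $m\ge5$. Hence $w(m)\le2m+1$ exactly when $m\le4$. If $g\ge1$ and $m\le10$, the value is at most $3m-4+g(4-g)\le3m$. For $m\ge11$, the triple $(m-6,4,2)$ gives $5m-20>3m$.

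Finally, $k\ge\sqrt{2g}$ on $\mathcal K_m$. Writing $g=m/2+x$ and using convexity of $g^{3/2}$, we bound the value by
\[
3m+g(m-g)-\sqrt2\,g^{3/2}\le3m+\frac{m^2}4-x^2-\frac{m^{3/2}}2-\frac32\sqrt m\,x\le\frac{m^2}4-\frac{m^{3/2}}2+4m.
\]
For large $m$, the choice $g=\lfloor m/2\rfloor$, $k=\lceil\sqrt{2g}\,\rceil+3$ is admissible and attains this up to $O(m)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Identifiability in factor analysis is a finite property for every number of factors, and Theorem~\ref{thm:main} gives the exact matrix size. For identifiable matrices, the size $2m+1$ on which \citet{DX} base their uniqueness arguments remains sufficient up to four factors and no further. A test of identifiability that inspects principal submatrices of size $O(m)$ cannot recognize all identifiable matrices. By Theorem~\ref{thm:local}, the excess over three variables per factor is a global effect: the additional variables serve only to rule out distant solutions.

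These are worst-case statements. For generic loadings and $p\ge2m+1$, any $2m+1$ variables are identifying. We have also assumed throughout that $\Sigma$ belongs to the model, so the conjecture of Drton and Xiao about membership for $m\ge3$ is not addressed here. For $m\ge2$, Theorems~\ref{thm:main} and~\ref{thm:small} show that the sizes of minimal identifying sets range from $m+3$ to $\sall(m)$. We have not determined which of the intermediate sizes occur.

We close with the first case in which $2m+1$ variables do not suffice.

\begin{example}
Let $m=5$ and $(r,k,g)=(2,3,0)$. Take the six vectors and weights
\[
(0,1,\pm1),\quad(1,0,\pm1),\quad(2,\pm1,0),\qquad x=\tfrac1{10}(-6,-6,1,1,1,1).
\]
Then $\sum_ax_au_au_a^t=\diag(1,-1,-1)$, which is \eqref{eq:balance}, and exactly two weights are negative. Each pair of vectors spans a coordinate plane that contains none of the other four, and three vectors from different pairs have determinant $\pm2\pm1$. This gives (U1). Sums and differences of the outer products within the pairs give (U2). Property (U3) holds because, modulo $u_l$, the other vectors are pairwise non-parallel vectors in a plane. With
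\[
V^t=\left(\begin{array}{cccccccccccc}
1&1&1&0&0&0&0&0&0&0&0&0\\
0&0&0&1&1&1&0&0&0&0&0&0\\
0&0&0&0&0&0&0&0&1&1&2&2\\
0&0&0&0&0&0&1&1&0&0&1&-1\\
0&0&0&0&0&0&1&-1&1&-1&0&0
\end{array}\right),
\]
the matrix
\[
\Sigma=V\Big(\big(I_3-\tfrac25J_3\big)\oplus I_2\Big)V^t+11\,I_{12}
\]
has exactly one solution with five factors. Its unique variances are
\[
\big(11,11,11,11,11,11,\tfrac{38}3,\tfrac{38}3,1,1,1,1\big).
\]
None of the last six is determined by any set of eleven variables.
\end{example}

\end{document}
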